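\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\begin{document}

\title{A Short Proof of the Optimal Robustness of Relative Belief Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theorem of Al-Labadi and Evans on the optimal robustness of relative
belief regions under $\epsilon$-contamination is given a short, self-contained
proof. All three parts are read off from one inequality, and the third part is
strengthened in the process. As literally stated, the first part can fail
because of a set of posterior probability zero. It is proved here in every
case in which it is true, and in all cases up to such a set.
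\end{abstract}

\section{Introduction}

The posterior probability quoted for a credible region is of limited use if a
slight change in the prior can move it a long way. So it is natural to ask
which regions have the most stable content. Al-Labadi and Evans (2015,
Proposition 2) showed that, under contamination of the marginal prior of the
parameter of interest, the answer is given by the relative belief regions. The
purpose of this paper is to give a simpler proof of that theorem.

The setting consists of data $x$, a model $\{f_{\theta}:\theta\in\Theta\}$, a
proper prior $\Pi$ and a parameter of interest $\psi=\Psi(\theta)$, whose
range is also written $\Psi$. Let $\Pi_{\Psi}$ be the marginal prior of
$\psi$, let $m(x\,|\,\psi)=\int f_{\theta}(x)\,\Pi(d\theta\,|\,\psi)$ and let
$m(x)=\int m(x\,|\,\psi)\,\Pi_{\Psi}(d\psi)$. As usual, these densities are
finite and $m(x)>0$. The relative belief ratio is the density of the posterior
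of $\psi$ with respect to its prior, namely,
\[
RB_{\Psi}(\psi\,|\,x)=m(x\,|\,\psi)/m(x),
\]
see Baskurt and Evans (2013). The data are fixed throughout, so this function
is abbreviated to $R$ and the posterior $\Pi_{\Psi}(\cdot\,|\,x)$ to $P$. All
sets are measurable.

The range of a posterior probability over an $\epsilon$-contamination class
was found by Huber (1973). Wasserman (1989) and de la Horra and Fernandez
(1994) established robustness properties of likelihood regions for the full
parameter $\theta$. The extension to an arbitrary $\psi$ is due to Al-Labadi
and Evans (2015), with a journal version in 2017. Their argument derives
Huber's upper and lower bounds separately and subtracts them to obtain a
rational expression. It then solves two constrained minimization problems,
using an argument by contradiction, and compares the two minima by a further
calculation.

Here only one of Huber's bounds is derived, and the length of the range is
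written as a weighted average that is symmetric in a set and its complement.
The definition of a quantile takes the place of the contradiction. The
comparison of two minima is not needed at all, because a set of content
$\gamma\geq1/2$ and its complement both have content at most $\gamma$. Two
ideas are retained from Al-Labadi and Evans (2015): bounding separately the
content of a set and the supremum of $R$ outside it, and passing to
complements for the second part. All comparisons are with the 2015 text. The
proofs in the journal version and in the two papers on the full parameter were
not available for comparison.

Section 2 recalls the regions and Section 3 contains the entire proof. Section
4, which the proof does not use, shows that a qualification about null sets in
the first part is both mild and unavoidable.

\section{Relative Belief Regions}

For $\gamma\in[0,1]$ the $\gamma$-relative belief region is
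\[
C_{\gamma}=\{R\geq c_{\gamma}\},\qquad
c_{\gamma}=\inf\{k\geq0:P(R\leq k)\geq1-\gamma\},
\]
and its exact content is denoted $\gamma^{\ast}=P(C_{\gamma})$. Note that
$\gamma^{\ast}\geq\gamma$, since $P(R\leq k)<1-\gamma$ whenever
$0\leq k<c_{\gamma}$. Put $r(A)=\sup_{\psi\in A}R(\psi)$, with
$r(\emptyset)=0$. Then $r(C_{\gamma}^{c})\leq c_{\gamma}$ and
$\max\{r(A),r(A^{c})\}=r(\Psi)$ for every $A\subset\Psi$.

A supremum is affected by null sets while a quantile is not. Call $C_{\gamma}$
\emph{nondegenerate} if, for every $k\geq0$,
\begin{equation}
P(k<R<c_{\gamma})=0\quad\text{implies}\quad\{k<R<c_{\gamma}\}=\emptyset.
\label{nondeg}
\end{equation}
This says only that the supremum of $R$ outside $C_{\gamma}$ is an essential
supremum. It is automatic when $\gamma^{\ast}=\gamma$, and also in the usual
discrete and continuous problems, see Section 4.

\section{Optimal Robustness of the Posterior Content}

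Fix $\epsilon\in(0,1)$ and put $\epsilon^{\ast}=\epsilon/(1-\epsilon)$.
Suppose that $\Pi_{\Psi}$ is replaced by $(1-\epsilon)\Pi_{\Psi}+\epsilon Q$
while $\Pi(\cdot\,|\,\psi)$ is left alone. By Bayes' theorem the posterior
content of $A\subset\Psi$ becomes
\begin{equation}
P_{Q}(A)=\frac{P(A)+\epsilon^{\ast}\int_{A}R\,dQ}
{1+\epsilon^{\ast}\int_{\Psi}R\,dQ}. \label{bayes}
\end{equation}
The sensitivity of $A$ is $\delta(A)=\sup_{Q}P_{Q}(A)-\inf_{Q}P_{Q}(A)$, where
$Q$ runs over all probability measures on $\Psi$ for which the posterior
exists, that is, for which $\int R\,dQ<\infty$. Define
\[
w(A)=\frac{\epsilon^{\ast}r(A)}{1+\epsilon^{\ast}r(A)},
\]
read as $1$ if $r(A)=\infty$, so that $w(A)$ is a strictly increasing function
of $r(A)$. The first result is a symmetric form of the formula of Huber
(1973).

\begin{lemma}
\label{average}For every $A\subset\Psi$,
\[
\delta(A)=P(A)\,w(A^{c})+P(A^{c})\,w(A)=\delta(A^{c}).
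\]
\end{lemma}

\begin{proof}
The fraction (\ref{bayes}) is at most $1$, so subtracting
$\epsilon^{\ast}\int_{A}R\,dQ$ from its numerator and denominator cannot
increase it. Hence
\[
P_{Q}(A)\geq\frac{P(A)}{1+\epsilon^{\ast}\int_{A^{c}}R\,dQ}
\geq P(A)-P(A)\,w(A^{c}).
\]
Point masses at $\psi\in A^{c}$ with $R(\psi)\rightarrow r(A^{c})$ show that
the right side is $\inf_{Q}P_{Q}(A)$, the case $A^{c}=\emptyset$ being
trivial. So the most content that $A$ can lose is $P(A)w(A^{c})$. The most it
can gain is the most that $A^{c}$ can lose, namely, $P(A^{c})w(A)$, and
$\delta(A)$ is the sum of the two.
\end{proof}

\medskip
The theorem of Al-Labadi and Evans (2015) now follows. Each of its claims that
a set minimizes $\delta$ is written out as an inequality.

\begin{proposition}
\label{main}Let $\gamma\in[0,1]$ and $A\subset\Psi$.\newline
(i) If $P(A)\leq\gamma^{\ast}$, $r(A)=r(\Psi)$ and $C_{\gamma}$ is
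nondegenerate, then $\delta(C_{\gamma})\leq\delta(A)$.\newline
(ii) If $P(A)\geq\gamma^{\ast}$ and $r(A^{c})=r(\Psi)$, then
$\delta(C_{1-\gamma^{\ast}}^{c})\leq\delta(A)$.\newline
(iii) If $1-\gamma\leq P(A)\leq\gamma$, then
$\delta(C_{\gamma})\leq\delta(A)$. In particular, if
$\gamma^{\ast}=\gamma\geq1/2$, then $C_{\gamma}$ has the least sensitivity of
all sets of content $\gamma$.
\end{proposition}

\begin{proof}
Suppose that two sets $B$ and $C$ satisfy $r(B)=r(\Psi)$, $P(B)\leq P(C)$ and
$r(B^{c})\geq r(C^{c})$. By Lemma \ref{average}, and since $w$ never exceeds
$w(\Psi)$,
\begin{equation}
\begin{split}
\delta(B)&=w(\Psi)-P(B)\{w(\Psi)-w(B^{c})\}\\
&\geq w(\Psi)-P(C)\{w(\Psi)-w(C^{c})\}\geq\delta(C).
\end{split}
\label{compare}
\end{equation}
Also, for any $B$, the inclusion $B^{c}\subset\{R\leq r(B^{c})\}$ gives
\begin{equation}
P(R\leq r(B^{c}))\geq1-P(B). \label{quantile}
\end{equation}
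When $P(B)\leq\beta\leq1$, this and the definition of $c_{\beta}$ yield
$r(B^{c})\geq c_{\beta}\geq r(C_{\beta}^{c})$. As $\beta\leq P(C_{\beta})$, it
follows from (\ref{compare}) that
\begin{equation}
\delta(B)\geq\delta(C_{\beta})\quad\text{whenever }P(B)\leq\beta
\text{ and }r(B)=r(\Psi). \label{key}
\end{equation}
(i) By (\ref{quantile}), $P(R\leq r(A^{c}))\geq1-\gamma^{\ast}=P(R<c_{\gamma})$.
So $\{r(A^{c})<R<c_{\gamma}\}$ is null and hence empty. This means that
$r(A^{c})\geq r(C_{\gamma}^{c})$, and (\ref{compare}) applies with $B=A$ and
$C=C_{\gamma}$.\newline
(ii) Take $B=A^{c}$ and $\beta=1-\gamma^{\ast}$ in (\ref{key}), and recall
that complementation does not change $\delta$.\newline
(iii) Both $A$ and $A^{c}$ have content at most $\gamma$ and sensitivity
$\delta(A)$. One of them, $B$ say, has $r(B)=r(\Psi)$. Take $\beta=\gamma$ in
(\ref{key}).
\end{proof}

\medskip
Nothing here requires $R$ to be continuous or bounded, or to attain its
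supremum. The original proof of (iii) also makes use of
$P(C_{1-\gamma})=1-\gamma$. That equality can fail, even with
$\gamma^{\ast}=\gamma$, when the posterior distribution of $R$ has atoms, and
it plays no part above.

\section{The Role of Null Sets}

Nondegeneracy is not listed as a hypothesis in Al-Labadi and Evans (2015), but
it is used there. Their proof of (i) relies on the strict inequality
$P(R>k)>P(C_{\gamma})$ for $k<r(C_{\gamma}^{c})$, and this is a restatement of
(\ref{nondeg}). The following example shows that it is not a consequence of
the definition of $C_{\gamma}$.\smallskip

\noindent\textbf{Example 1.} \textit{Bernoulli model with a jump.}

Let $\psi=\theta$ be uniform on $(0,1)$. A success is observed in one trial
whose success probability is $1/4$, $1/2$ or $3/4$ according as $\psi<1/2$,
$\psi=1/2$ or $\psi>1/2$. The corresponding values of $R$ are $1/2$, $1$ and
$3/2$. At every point, including the jump, $R$ is the limiting ratio of
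posterior to prior content for centered intervals. For $\gamma=1/2$ the region
is $C_{\gamma}=(1/2,1)$ and $\gamma^{\ast}=3/4$. The set $A=[1/2,1)$ has
$P(A)=\gamma^{\ast}$ and $r(A)=r(\Psi)$ but, with $\epsilon=1/2$, Lemma
\ref{average} gives
\[
\delta(A)=\frac{3}{4}\cdot\frac{1}{3}+\frac{1}{4}\cdot\frac{3}{5}
=\frac{16}{40}<\frac{21}{40}
=\frac{3}{4}\cdot\frac{1}{2}+\frac{1}{4}\cdot\frac{3}{5}
=\delta(C_{\gamma}).
\]
So the unqualified form of (i) is false. $\blacksquare$\smallskip

The next result, proved in the Appendix, shows that Proposition \ref{main}(i)
gives up nothing.

\begin{proposition}
\label{scope}(i) The region $C_{\gamma}$ is nondegenerate if
$\gamma^{\ast}=\gamma$. It is also nondegenerate if $R$ is continuous and
every nonempty open set has positive prior probability, which includes any
discrete $\Psi$ with a positive prior.\newline
(ii) If $C_{\gamma}$ is degenerate, then $\delta(A)<\delta(C_{\gamma})$ for
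some $A$ with $P(A)=\gamma^{\ast}$ and $r(A)=r(\Psi)$.\newline
(iii) There is always a set $N$ with $P(N)=0$ such that
$\delta(C_{\gamma}\cup N)\leq\delta(A)$ for all $A$ with
$P(A)\leq\gamma^{\ast}$ and $r(A)=r(\Psi)$.
\end{proposition}

\section{Conclusions}

The sensitivity of a set is the content that it can lose plus the content that
its complement can lose. Written this way, the optimal robustness of relative
belief regions reduces to the definition of a quantile. The argument also
shows that $C_{\gamma}$ is at least as robust as every set with content
between $1-\gamma$ and $\gamma$, whether or not the level $\gamma$ is attained
exactly, and it identifies precisely when a null set has to be added to the
region.

\section{References}

\noindent Al-Labadi, L. and Evans, M. (2015) Optimal robustness results for
some Bayesian procedures and the relationship to prior-data conflict.
arXiv:1504.06898.\smallskip

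\noindent Al-Labadi, L. and Evans, M. (2017) Optimal robustness results for
relative belief inferences and the relationship to prior-data conflict.
Bayesian Analysis, 12, 3, 705-728.\smallskip

\noindent Baskurt, Z. and Evans, M. (2013) Hypothesis assessment and
inequalities for Bayes factors and relative belief ratios. Bayesian Analysis,
8, 3, 569-590.\smallskip

\noindent de la Horra, J. and Fernandez, C. (1994) Bayesian analysis under
$\epsilon$-contaminated priors: a trade-off between robustness and precision.
Journal of Statistical Planning and Inference, 38, 13-30.\smallskip

\noindent Huber, P. J. (1973) The use of Choquet capacities in statistics.
Bulletin of the International Statistical Institute, 45, 181-191.\smallskip

\noindent Wasserman, L. (1989) A robust Bayesian interpretation of likelihood
regions. Annals of Statistics, 17, 3, 1387-1393.

\section*{Appendix}

\paragraph{Proof of Proposition \ref{scope}}

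Write $E_{k}=\{k<R<c_{\gamma}\}$ for $k\geq0$.

For (i), suppose that $E_{k}$ is nonempty, so $k<c_{\gamma}$. If
$\gamma^{\ast}=\gamma$, then $P(R\leq k)<1-\gamma=P(R<c_{\gamma})$ and so
$P(E_{k})>0$. Under the second set of assumptions $E_{k}$ is open, so it has
positive prior probability. As $R>0$ there,
$P(E_{k})=\int_{E_{k}}R\,d\Pi_{\Psi}>0$.

For (ii), let $E_{k}$ be nonempty and null, and put
$A=C_{\gamma}\cup E_{k}=\{R>k\}$. By (i), $\gamma^{\ast}>\gamma\geq0$, so
$C_{\gamma}$ is nonempty and $r(A)=r(C_{\gamma})=r(\Psi)$. Furthermore,
$P(A)=\gamma^{\ast}$ and $r(A^{c})\leq k<r(C_{\gamma}^{c})$. Lemma
\ref{average} then gives
$\delta(C_{\gamma})-\delta(A)=\gamma^{\ast}\{w(C_{\gamma}^{c})-w(A^{c})\}>0$.

For (iii), take $N=\{c_{\gamma^{\ast}}<R<c_{\gamma}\}$ and
$C=C_{\gamma}\cup N$. Right continuity of the distribution function of $R$
gives $P(R\leq c_{\gamma^{\ast}})\geq1-\gamma^{\ast}=P(R<c_{\gamma})$, so
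$P(N)=0$. If $P(A)\leq\gamma^{\ast}$, then (\ref{quantile}) gives
$r(A^{c})\geq c_{\gamma^{\ast}}\geq r(C^{c})$. When also $r(A)=r(\Psi)$,
(\ref{compare}) applies with $B=A$. $\blacksquare$

\end{document}
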